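# Regression Complexity Can Decrease along a Causal Path of Independent Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $Y=f(X)$ and $Z=g(Y)+E$, conditional independencies cannot tell whether $X$ or $Y$ is the direct cause of $Z$. Lemeire et al. select the variable on which $Z$ has the simpler regression, and ascribe errors to accidental cancellations between $f$ and $g$. We determine the large-sample behaviour of this criterion for polynomial regression of unrestricted degree. The variables are scalar, the noise is Gaussian, $g$ is a random function of Matérn type with smoothness $s>1$, and $f$ is smooth or an independent function of the same type. The criterion can be wrong with probability tending to one, already for a uniform cause and an increasing cubic $f$. Its error probability can be arbitrarily close to one when $f$ and $g$ are identically distributed. We also give a modified criterion that, given an upper bound on $s$, is consistent for every non-linear $C^1$ diffeomorphism $f$.

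## 1 Introduction

This work asks how far the complexity of a regression can be trusted to identify a direct cause. Consider the chain $X\to Y\to Z$ with $Y=f(X)$. Each of $X$ and $Y$ screens the other off from $Z$, so the edges $X-Z$ and $Y-Z$ are equivalent as far as independencies go. Lemeire, Meganck, Cartella, Liu and Statnikov [1] regress $Z$ on both variables, charge each fit for its parameters and its residuals, and keep the cheaper edge. They reason that the indirect relation contains two mechanisms, and can only be simpler if these happen to cancel. From experiments they conclude that this has probability below one half, and that it becomes rare as the curves become more varied.

We show that independence of the mechanisms does not secure the criterion. For a standard infinite-dimensional family of random curves, we compute the leading term of both code lengths. The contributions of the two mechanisms do add up, without a cross term. But $f$ also moves the detail of $g$ to other places, where the regression may resolve it more cheaply. This second effect can dominate. With $X$ uniform on $[-1,1]$ and $f(x)=(3x+x^3)/4$, polynomial regression prefers the false edge with probability tending to one, and by a growing margin. The calculation also shows how to change the estimator so that it finds the true edge.

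Later work on deterministic relations treats the detection of equivalent edges [2], the algorithmic independence of mechanisms [3] and linear models [4]. We know of no earlier limit law or consistency theorem for the criterion of [1] with nonparametric mechanisms.

Several of our tools have precedents. It is classical that polynomials resolve more detail near the ends of an interval [5]. Habermann [6] found the exact semicircular error profile for a polynomial expansion of Brownian motion, and Seleznjev [7] obtained exact errors for spline approximation of random processes. That a deformation of a stationary process is visible at fine scales underlies [8]. Our treatment of a composition follows the idea of paralinearization [9], and the passage to finite samples uses standard arguments for series estimators [10]. Our last step uses Jensen's inequality much as Daniušis et al. [11] use it to orient a deterministic relation.

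We first fix the model and the estimator, and then derive the limit law. From it we obtain the counterexamples, and finally the modified criterion.

## 2 The problem

Throughout, $X$ has a continuous positive density $p$ on $[-1,1]$. Until Section 5 the true system is
$$Y=f(X),\qquad Z=g(Y)+E,$$
with independent noise $E\sim N(0,\sigma^2)$, $\sigma>0$. The mechanisms are drawn once, independently of $X$ and $E$. Then $n$ independent samples are observed. We write $\mathbb E_X$ for an average over $X$ with the mechanisms held fixed.

### 2.1 Independent mechanisms

**Definition 1** *Fix $s>1$. A random mechanism of smoothness $s$ and roughness $c>0$ is a function $g_0+G$. Here $g_0\in C^\infty(\mathbb R)$ is fixed, and $G$ is a centred stationary Gaussian process with*
$$\mathbb E\,G(u)G(v)=\int e^{i\omega(u-v)}S(\omega)\,d\omega,\qquad \lim_{|\omega|\to\infty}|\omega|^{2s+1}S(\omega)=c .$$
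*A fixed $C^\infty$ function is said to have roughness $0$.*

Matérn processes of order $s$ are the standard example. By Kolmogorov's continuity theorem, the paths lie locally in the Hölder class $C^r$ for every $r<s$.

**Assumption 1** *The mechanisms $f$ and $g$ are independent, of smoothness $s$, with roughness $c_f\ge0$ and $c_g>0$. Moreover $f'\ne0$ almost everywhere on $[-1,1]$.*

If $c_f>0$, the last condition holds almost surely by Fubini's theorem. We do not require $f$ to be monotone.

### 2.2 The estimator

For a candidate cause $U$ and nested linear spaces $V_m$ of functions on its range, let
$$K_n(Z\mid U)=\min_m\ \min_{v\in V_m}\Big\{\sum_{i=1}^n(z_i-v(u_i))^2+\lambda_n\dim V_m\Big\},\tag{1}$$
where $\lambda_n\to\infty$ and $\lambda_n/n\to0$. The *complexity criterion* selects the candidate with the smaller $K_n$. We use two model classes.

- *Polynomials:* $V_m$ consists of the polynomials of degree less than $m$, for $m=1,2,3,\dots$
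- *Equal cells:* $V_m$ consists of the functions that are polynomials of degree at most $d$ on each of $m$ equal cells, for $m=1,2,4,8,\dots$ and fixed $d$.

For polynomials in Horner form, the code of [1] is Eq. 1 with $\lambda_n=\frac12\log_2n+16$, up to an additive constant. The implementation in [1] stops at degree 5 and includes a few other elementary curves. We keep only the polynomials and lift the limit on the degree, so that arbitrary continuous curves can be fitted.

Both candidates pay for the same noise vector $e=(e_1,\dots,e_n)$. It therefore suffices to compare
$$D_n(U)=K_n(Z\mid U)-|e|^2 .$$
If $h$ is the regression function of $Z$ on $U$, we denote its approximation error by
$$\Delta_m(U)=\min_{v\in V_m}\|h-v\|^2_{L^2(U)} .$$

We write $o_P(1)$ for terms that tend to zero in probability and $O_P(1)$ for terms that are bounded in probability. Constants $C$ may depend on mechanisms on which we have conditioned. Conditional convergence in probability implies unconditional convergence, by bounded convergence.

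## 3 Complexity along a causal path

### 3.1 High frequencies

A *filter* is a real signed measure $\nu$, which may depend on the position $\theta$ and on $m$. It acts by
$$T_mh(\theta)=m^s\int h(\theta+t/m)\,\nu(dt).$$
Put $\hat\nu(u)=\int e^{iut}\nu(dt)$ and
$$\beta(\nu)=\int\frac{|\hat\nu(u)|^2}{|u|^{2s+1}}\,du,\qquad 
\beta_\varepsilon(\nu,a)=\int_{|u|>\varepsilon}\frac{|\hat\nu(au)|^2}{|u|^{2s+1}}\,du .$$
Our filters have $\hat\nu(0)=0$, so $\beta_\varepsilon(\nu,a)\uparrow|a|^{2s}\beta(\nu)$ as $\varepsilon\downarrow0$.

Let $g=g_0+G$ have roughness $c>0$. Let $G^\varepsilon$ be the part of the spectral representation of $G$ with frequencies $|\omega|>\varepsilon m$. It is independent of $g-G^\varepsilon$. In this subsection, norms and inner products are those of $L^2(\mu)$ for a fixed finite measure $\mu$ on a compact interval, and $m\to\infty$.

**Property 1** *Let $\psi$ be a fixed $C^1$ function such that the image of $\mu$ under $\psi$ has no atoms. Suppose $\int(1+|t|)\,|\nu|(dt)\le C$ for all $\theta,m$. Fix $\varepsilon>0$ and put $R=T_m(G^\varepsilon\circ\psi)$. Then*
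$$\|R\|^2=c\int\beta_\varepsilon(\nu,\psi'(\theta))\,d\mu(\theta)+o_P(1).$$
*Moreover, $\langle R,H\rangle=o_P(1)\|H\|$ for any random $H=H_m\in L^2(\mu)$ independent of $G^\varepsilon$.*

**Proof** Substituting $\omega=mu$, the covariance of $R$ is
$$\Gamma_m(\theta,\theta')=\int_{|u|>\varepsilon}e^{imu(\psi(\theta)-\psi(\theta'))}\rho_m(\theta,u)\overline{\rho_m(\theta',u)}\;m^{2s+1}S(mu)\,du,$$
where $\rho_m(\theta,u)=\int e^{imu(\psi(\theta+t/m)-\psi(\theta))}\nu(dt)$. For large $m$ the integrand is bounded by $C|u|^{-2s-1}$, so $\Gamma_m$ is uniformly bounded.

For fixed $\theta$ and $u$, differentiability and the moment bound give $\rho_m(\theta,u)=\hat\nu(u\psi'(\theta))+o(1)$. By dominated convergence we may make this replacement, and replace $m^{2s+1}S(mu)$ by $c|u|^{-2s-1}$, at a cost of $o(1)$. On the diagonal this yields $c\beta_\varepsilon(\nu,\psi'(\theta))$. If $\psi(\theta)\ne\psi(\theta')$, integration by parts shows that the resulting integral is $O(1/m)$, because $\hat\nu$ and $\hat\nu'$ are uniformly bounded.

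Almost every pair $(\theta,\theta')$ is of the second kind. Hence $\gamma_m=\|\Gamma_m\|_{L^2(\mu\otimes\mu)}\to0$. Both claims now follow from
$$\mathbb E\|R\|^2=\int\Gamma_m(\theta,\theta)\,d\mu,\qquad \operatorname{Var}\|R\|^2=2\gamma_m^2,\qquad 
\mathbb E[\langle R,H\rangle^2\mid H]\le\gamma_m\|H\|^2 .\qquad∎$$

Call a filter *smooth* if $\hat\nu=1-\chi$, where $\chi$ is a fixed even $C^\infty$ function of compact support with $0\le\chi\le1$ and $\chi=1$ near zero. Such a $\nu$ is a point mass minus a Schwartz density, and all its moments vanish. Taylor's theorem gives
$$\|T_mh\|_\infty\le Cm^{s-r}\qquad\text{for periodic } h\in C^r.\tag{2}$$

The next property says that independent mechanisms do not cancel at leading order.

**Property 2** *Let $\nu$ be smooth, and let $\psi$ be a periodic function, possibly random but independent of $g$. Suppose that almost surely $\psi\in C^r$ for all $r<s$ and the image of $\mu$ under $\psi$ has no atoms. If $\|T_m\psi\|=O_P(1)$, then*
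$$\|T_m(g\circ\psi)\|^2=c\beta(\nu)\int|\psi'|^{2s}d\mu+\|(g'\circ\psi)\,T_m\psi\|^2+o_P(1).$$

**Proof** Condition on $\psi$. Write $T_m(g\circ\psi)=R+H$, with $R$ as above and $H=T_m((g-G^\varepsilon)\circ\psi)$. We show that $H$ is close to $(g'\circ\psi)T_m\psi$. For a single frequency the error is
$$\zeta_m(\theta,\omega)=T_m(e^{i\omega\psi})(\theta)-i\omega e^{i\omega\psi(\theta)}\,T_m\psi(\theta).$$

Choose $0<\alpha<\min(1,s-1)$. Next choose $1<r<s$ and $0<\gamma<1$ with $\gamma r>s-\alpha$, so that also $\gamma r>1$. Finally choose an integer $k$ with $(1-\gamma)k>s$. Put $L=m^\gamma$ and split
$$\psi=\psi_L+\delta,\qquad \delta=L^{-s}T_L\psi .$$
By Eq. 2, $\|\delta\|_\infty\le Cm^{-\gamma r}$. The function $\psi_L$ is the convolution of $\psi$ with a Schwartz kernel at scale $1/L$, so $\|\psi_L^{(j)}\|_\infty\le C_jL^{j-1}$ for $j\ge1$. The $k$-th derivatives of $e^{i\omega\psi_L}$ and of $\omega\psi_L$ are therefore bounded by $C(|\omega|+L)^k$. Taylor's theorem gives
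$$|T_m(e^{i\omega\psi_L})|+|\omega\,T_m\psi_L|\le Cm^{s-k}(|\omega|+L)^k .$$

The remaining part of $\zeta_m$ is $m^s$ times the $\nu$-integral of
$$e^{i\omega\psi(v)}-e^{i\omega\psi_L(v)}-i\omega e^{i\omega\psi(\theta)}\delta(v)
=i\omega\delta(v)\int_0^1\big(e^{i\omega(\psi(v)-z\delta(v))}-e^{i\omega\psi(\theta)}\big)\,dz,$$
where $v=\theta+t/m$. We have $|\psi(v)-z\delta(v)-\psi(\theta)|\le C(1+|t|)/m$ and $|e^{ix}-e^{iy}|\le2|x-y|^\alpha$. So this expression is bounded by $C|\omega|^{1+\alpha}m^{-\gamma r-\alpha}(1+|t|)$. By the choice of exponents,
$$|\zeta_m(\theta,\omega)|\le Cm^{s-k}|\omega|^k+o(1)\,(1+|\omega|^{1+\alpha}),\tag{3}$$
uniformly in $\theta$ and $\omega$.

The difference $H-(g'\circ\psi)T_m\psi$ consists of three terms.

1. The frequencies $|\omega|\le\varepsilon m$ of $G$ contribute a centred term with variance $\int_{|\omega|\le\varepsilon m}|\zeta_m|^2S\,d\omega$. This is at most $C\varepsilon^{2k-2s}+o(1)$, by Eq. 3 and $\int|\omega|^{2+2\alpha}S\,d\omega<\infty$.
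2. Near the range of $\psi$, the mean $g_0$ agrees with a Schwartz function. By Fourier inversion and Eq. 3 it contributes $o(1)$.
3. The term $-((G^\varepsilon)'\circ\psi)\,T_m\psi$ has second moment at most $C(\varepsilon m)^{2-2s}m^{2s-2r}=o(1)$, by Eq. 2.

Consequently
$$\limsup_m\ \mathbb E\big[\|H-(g'\circ\psi)T_m\psi\|^2\,\big|\,\psi\big]\le C\varepsilon^{2k-2s},\tag{4}$$
with $C$ independent of $\varepsilon$. In particular $\|H\|=O_P(1)$ unconditionally. Property 1 gives
$$\|R+H\|^2=c\int\beta_\varepsilon(\nu,\psi')\,d\mu+\|H\|^2+o_P(1).$$
Let $\varepsilon\downarrow0$ and use Eq. 4. ∎

### 3.2 Approximation by polynomials

Let $[y_0,y_1]=f([-1,1])$. The two quantities that govern the criterion are
$$\begin{aligned}
A_X&=\mathbb E_X\Big[\big(c_g|f'(X)|^{2s}+c_f\,g'(Y)^2\big)\,(1-X^2)^s\Big],\\
A_Y&=\mathbb E_X\Big[c_g\,(Y-y_0)^s(y_1-Y)^s\Big].
\end{aligned}\tag{5}$$
Both are almost surely positive and finite.

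**Property 3** *Under Assumption 1, for the polynomial class and $U\in\{X,Y\}$,*
$$m^{2s}\Delta_m(U)=A_U/s+o_P(1).$$

**Proof** Parametrize the range of $U$ by $u(\theta)=u_0+u_1\cos\theta$, $\theta\in[0,2\pi]$. Then $V_m$ becomes the space of even trigonometric polynomials of degree less than $m$. The regression function becomes an even periodic function $h$, which is in $C^r$ for all $r<s$. The density $p_U$ becomes the weight $w=\frac12p_U(u(\theta))\,|u'(\theta)|$. For $U=Y$ we condition on $f$ throughout.

*The weight.* The density $p_U$ has a lower semicontinuous version that is bounded away from zero. For $X$ this is assumed. For $Y$, the density is the sum of $(p/|f'|)\circ(f|_I)^{-1}$ over the components $I$ of $\{x\in(-1,1):f'(x)\neq0\}$. Each term, extended by zero outside the open interval $f(I)$, is lower semicontinuous. Critical values form a null set, so the sum is at least $\min p/\max|f'|$ almost everywhere on $[y_0,y_1]$. Take the maximum of the sum and this constant.

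It follows that $w/\sin^2\theta$ is almost everywhere an increasing limit of positive continuous periodic functions. Approximate their square roots from below by positive trigonometric polynomials, and multiply by $\sin\theta$. This gives real trigonometric polynomials $a_j$ with
$$a_j^2\le w,\qquad a_j^2\to w\quad\text{almost everywhere.}\tag{6}$$

*The filtered energy.* Put $\tau=c_g|u'(\theta)|^{2s}$ for $U=Y$, and
$$\tau=\big(c_g|f'(\cos\theta)|^{2s}+c_f\,g'(f(\cos\theta))^2\big)\,|\sin\theta|^{2s}$$
for $U=X$. In both cases $\int\tau w=A_U$. We claim that for every smooth filter and every fixed integrable $\tilde w\ge0$,
$$\int(T_mh)^2\,\tilde w=\beta(\nu)\int\tau\tilde w+o_P(1).\tag{7}$$
For $Y$ this is Property 2 with $\psi=u$, since $T_mu=0$ for large $m$.

For $X$, put $\psi=f\circ\cos$. For every fixed continuous $\varphi\ge0$,
$$\int(T_m\psi)^2\varphi\,\tilde w=c_f\,\beta(\nu)\int|\sin\theta|^{2s}\varphi\,\tilde w+o_P(1).$$
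This is Property 2 applied to $f$ if $c_f>0$, and follows from Eq. 2 if $c_f=0$. It extends to the random function $\varphi=(g'\circ\psi)^2$. Indeed, with probability arbitrarily close to one, that function is within any prescribed uniform distance of one of finitely many fixed functions, and the case $\varphi=1$ controls the error. Property 2 applied to $g$ and $\psi$ now gives Eq. 7.

*Upper bound.* Take $\chi=1$ on $[-1+\eta,1-\eta]$ and $\chi=0$ outside $(-1,1)$. Then $h-m^{-s}T_mh\in V_m$ and $\beta(\nu)\le(1-\eta)^{-2s}/s$. By Eq. 7,
$$m^{2s}\Delta_m(U)\le(1-\eta)^{-2s}A_U/s+o_P(1).$$

*Lower bound.* Take $\chi=1$ on $[-1-\eta,1+\eta]$ and $\chi=0$ outside $[-1-2\eta,1+2\eta]$. Fix $a=a_j$. For large $m$ we have $T_m(av)=0$ for all $v\in V_m$. Since $0\le1-\chi\le1$, Parseval's identity gives
$$m^{2s}\int(h-v)^2w\ \ge\ m^{2s}\int(ah-av)^2\ \ge\ \int\big(T_m(ah)\big)^2 .$$
Choose a non-integer $r\in(s-1,s)$. The function $t\mapsto(a(\theta+t)-a(\theta))\,h(\theta+t)$ is a polynomial in $t$ plus $O(|t|^{r+1})$, uniformly in $\theta$. Hence $T_m(ah)-aT_mh=O(m^{s-r-1})=o(1)$. Eq. 7 with $\tilde w=a_j^2$ yields
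$$m^{2s}\Delta_m(U)\ge\frac{(1+2\eta)^{-2s}}{s}\int\tau a_j^2-o_P(1).$$
Let $j\to\infty$, using Eq. 6, and let $\eta\downarrow0$. ∎

### 3.3 Code lengths

One more property is needed to pass from approximation errors to observed data. Put
$$\Phi_n(A)=\min_m\{nAm^{-2s}+\lambda_n\dim V_m\},\qquad m_n=(n/\lambda_n)^{1/(2s+1)}.$$
For fixed $A>0$ the minimizer has order $m_n$, and $\Phi_n(A)$ has order $\lambda_nm_n$.

**Property 4** *Let $U$ have a density bounded away from zero on its range, a compact interval. Let $Z=h(U)+E$, where $h$ is a random Lipschitz function independent of the inputs and the noise. Let $A>0$ be a random variable determined by the mechanisms. For either model class,*
$$m^{2s}\Delta_m(U)\ge A-o_P(1)\quad\Longrightarrow\quad D_n(U)\ge(1-o_P(1))\,\Phi_n(A).$$
*If the first relation is an equality, so is the second. The conclusions persist if the sample of size $n$ is drawn from a density whose ratio to that of $U$ tends to one uniformly.*

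**Proof** *Noise.* Let $\Pi_m$ be the orthogonal projection of $\mathbb R^n$ onto the evaluations of $V_m$. Let $\mathbf h=(h(u_i))_i$ and $B_m=|(I-\Pi_m)\mathbf h|^2$. The residual sum of squares is
$$|e|^2+B_m+2\langle e,(I-\Pi_m)\mathbf h\rangle-|\Pi_me|^2 .$$
Condition on $h$ and the inputs. Gaussian and chi-squared tail bounds, summed over $m$, show that the last two terms are $O_P(1)(\sqrt{mB_m}+m)$, simultaneously for all $m$. Since $\lambda_n\to\infty$,
$$D_n(U)=(1+o_P(1))\min_m\{B_m+\lambda_n\dim V_m\}.\tag{8}$$

*Inputs.* Take a deterministic sequence $m$ of order $m_n$. Then $m^3=o(n)$, and $n\Delta_m\to\infty$ in probability. Both classes satisfy $\|v\|_\infty\le Cm\|v\|_{L^2(U)}$ on $V_m$, as one sees by expanding in Legendre polynomials. Both approximate Lipschitz functions uniformly within $C/m$; for polynomials this is Jackson's theorem [5]. Together these facts show that the residual $h_m$ of the $L^2(U)$ projection of $h$ onto $V_m$ has $\|h_m\|_\infty\le C$.

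Let $\phi$ be the vector of an orthonormal basis of $V_m$, so that $|\phi(u)|^2\le Cm^2$. Put
$$M=\frac1n\sum_i\phi(u_i)\phi(u_i)^{\!\top},\qquad b=\frac1n\sum_ih_m(u_i)\phi(u_i).$$
Conditionally on $h$,
$$\mathbb E\|M-I\|_F^2\le\frac{Cm^3}{n},\qquad \mathbb E|b|^2\le\frac{Cm^2\Delta_m}{n},\qquad \operatorname{Var}\sum_ih_m(u_i)^2\le Cn\Delta_m .$$
So $M$ is invertible with probability tending to one, and
$$B_m=\sum_ih_m(u_i)^2-n\,b^{\!\top}M^{-1}b=(1+o_P(1))\,n\Delta_m .\tag{9}$$

*Minimization.* Fix a small $\eta>0$ and a large $Q$. Choose boundedly many admissible values of order $m_n$, such that every admissible $m\in[m_n/Q,Qm_n]$ has one of them in $[m,(1+\eta)m]$. Eq. 9 holds at all chosen values. Since $B_m$ is non-increasing,
$$B_m\ge(1+\eta)^{-2s}(A-o_P(1))\,nm^{-2s}$$
throughout this interval.

Below the interval, monotonicity gives $B_m\ge(A-o_P(1))(Q/4)^{2s}\lambda_nm_n$. Above it, the penalty is at least $Q\lambda_nm_n$. For large $Q$, both bounds exceed $\Phi_n(A)$ with probability as close to one as we wish. Letting $Q\to\infty$ and $\eta\downarrow0$ in Eq. 8 proves the lower bound. In the case of equality, the upper bound follows by using the chosen value next to the minimizer of $\Phi_n(A)$.

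Finally, the permitted change of density multiplies every $\Delta_m$ by $1+o(1)$ and keeps all constants bounded. ∎

**Theorem 5** *Under Assumption 1, for the polynomial class and $U\in\{X,Y\}$,*
$$K_n(Z\mid U)=|e|^2+(1+o_P(1))\Big(1+\frac1{2s}\Big)\big(2A_U\,n\,\lambda_n^{2s}\big)^{1/(2s+1)} .$$

**Proof** Apply Properties 3 and 4 with $A=A_U/s$, conditioning on $f$ when $U=Y$. The function $nA_U/(sm^{2s})+\lambda_nm$ is smallest at $m=(2nA_U/\lambda_n)^{1/(2s+1)}$. This value tends to infinity, so rounding it has no effect on the leading term. ∎

Unless $A_X=A_Y$, the decision is thus eventually given by the sign of $A_X-A_Y$, whatever the penalty and the noise level. The margin diverges, so the threshold of 8 bits below which [1] abstains plays no role.

The term $c_f\,g'(Y)^2$ in Eq. 5 is the increase that [1] anticipates: the indirect relation also pays for the detail of $f$. The other terms compare two prices for the same detail of $g$, and independence of the mechanisms does not order these.

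## 4 Complexity decrease

We say that the criterion *fails* if $K_n(Z\mid Y)-K_n(Z\mid X)\to+\infty$ in probability, and *succeeds* if this difference tends to $-\infty$.

**Theorem 6** *Use the polynomial class, and let $s>1$. In (a), (c) and (d), $g$ is any random mechanism of smoothness $s$ and positive roughness.*

*(a) If $X$ is uniform, the criterion fails for $f(x)=(3x+x^3)/4$, and for all smooth $f$ in a $C^1$ neighbourhood of it.*

*(b) Let $X$ be uniform, let $G$ be as in Definition 1, and let $\eta>0$. There is an increasing mean $g_0$ such that, when $f$ and $g$ are independent copies of $g_0+G$, the criterion fails on an event of probability at least $1-\eta$.*

*(c) For every continuous positive density $p$ there is a polynomial $\varphi$ such that, for all small $t>0$, the criterion fails for $f(x)=x+t\varphi(x)$ and succeeds for $f(x)=x-t\varphi(x)$.*

*(d) Let $f$ be a smooth non-linear increasing bijection of $[-1,1]$ with $f'\neq0$ almost everywhere. Then the criterion fails for some $p$. For $f(x)=x^3$, the limit of $D_n(X)/D_n(Y)$ can be made arbitrarily small.*

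**Proof** By Theorem 5 it suffices to compare $A_X$ with $A_Y$.

(a) With $t=x^2$ we have
$$f'(x)^2(1-x^2)=\tfrac9{16}(1+t)^2(1-t)\le\tfrac23 .$$
On the other hand,
$$\mathbb E_X(1-Y^2)=1-\tfrac1{16}\big(3+\tfrac65+\tfrac17\big)=\tfrac{51}{70}.$$
Jensen's inequality gives $A_X/A_Y\le(140/153)^s<1$. Both quantities are continuous in $f$ for the $C^1$ norm.

(b) Extend the cubic of (a) from $[-1,1]$ to a smooth increasing function $F$ on $\mathbb R$ with bounded derivative. Take $g_0=\Lambda F$, and let $c$ be the common roughness. As $\Lambda\to\infty$, $f/\Lambda\to F$ in $C^1[-1,1]$. Also $\mathbb E_X\,g'(Y)^2$ has mean $O(\Lambda^2)=o(\Lambda^{2s})$, by independence and stationarity. Dividing Eq. 5 by $c\Lambda^{2s}$ shows that $A_X/A_Y$ converges in probability to the ratio in (a).

(c) Let $\varphi$ be the polynomial with $\varphi(\cos\theta)=\sin\theta\,\sin j\theta$, where $j\ge1$. For small $|t|$, the map $x+t\varphi(x)$ is an increasing bijection of $[-1,1]$. The derivative of $(A_X-A_Y)/c_g$ at $t=0$ is
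$$2s\,\mathbb E_X\big[\varphi'(X)(1-X^2)^s+X\varphi(X)(1-X^2)^{s-1}\big]
=-2sj\int_0^\pi\cos(j\theta)\,p(\cos\theta)\sin^{2s+1}\theta\,d\theta .$$
If this vanished for every $j\ge1$, then $p(\cos\theta)\sin^{2s+1}\theta$ would be constant. But it is zero at $\theta=0$ and positive on $(0,\pi)$. So we can choose $j$, and change the sign of $\varphi$ if necessary, to make the derivative negative. Since $A_X=A_Y$ at $t=0$, the claim follows.

(d) The function $\arcsin f(x)-\arcsin x$ vanishes at both ends, but not identically. Its derivative is therefore negative at some interior point $x_0$, which means
$$f'(x_0)^2(1-x_0^2)<1-f(x_0)^2 .$$
As $p$ concentrates at $x_0$, the ratio $A_X/A_Y$ tends to the $s$-th power of the quotient of these two sides. For $f(x)=x^3$ and $x_0=0$ the quotient is zero. ∎

The large scale factor in (b) is not needed when $s\le2$. Let both mechanisms be independent copies of $x^3+tG(x)$. As $t\to0$,
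$$\frac{A_X}{A_Y}\to\frac{\mathbb E\big[(9X^4(1-X^2))^s\big]+\mathbb E\big[9X^{12}(1-X^2)^s\big]}{\mathbb E\big[(1-X^6)^s\big]}\le\frac{18/35+6/65}{36/49}<1 .$$
Here the first term of the numerator is convex in $s$, with values $18/35$ and $72/143$ at $s=1$ and $s=2$. The second is bounded by its value at $s=1$. The denominator is at least $(6/7)^s$.

The failure also occurs with mechanisms inside the model class, over arbitrarily long ranges of sample sizes. In (a), choose $n_0$ so that the error probability exceeds $1-\eta$ for all $n\ge n_0$. Given any $n_1$, replace $g$ by its Bernstein polynomial $\tilde g$ on $[-1,1]$ of a sufficiently high fixed degree. For $n\le n_1$ this changes the law of the data by at most
$$\mathbb E\min\big(1,\sqrt{n_1}\,\|g-\tilde g\|_\infty/\sigma\big)<\eta$$
in total variation. The false edge is then chosen with probability above $1-2\eta$ at each $n\in[n_0,n_1]$, although its polynomial has three times the degree of the true one.

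## 5 A consistent criterion

The failure comes from uneven resolution and uneven sampling. We remove these in turn.

### 5.1 Equal cells

**Property 7** *Use equal cells with $d+1>s$. Let $W$ have a continuous positive density on $[-1,1]$, let $\psi$ be a fixed $C^1$ diffeomorphism of $[-1,1]$, and let $Z=g(\psi(W))+E$, where $g$ has roughness $c>0$. There is a constant $b_{s,d}\in(0,\infty)$ such that*
$$m^{2s}\Delta_m(W)\ge c\,b_{s,d}\;\mathbb E|\psi'(W)|^{2s}-o_P(1),$$
*with equality if $\psi$ is $C^\infty$.*

**Proof** Let $\mu$ be the law of $W$, let $h=g\circ\psi$, and let $P_m$ be the projection onto $V_m$ for Lebesgue measure. The density is constant on each cell up to a uniform factor $1+o(1)$. Hence $\Delta_m(W)=(1+o(1))\|h-P_mh\|^2$ in $L^2(\mu)$.

We have $m^s(h-P_mh)=T_mh$, for a filter $\nu_\xi$ that depends only on the relative position $\xi\in[0,1]$ of $\theta$ in its cell. This filter only evaluates $h$ inside the cell. It is supported in $[-2,2]$, has uniformly bounded variation, has an atom at zero, and annihilates polynomials of degree at most $d$. Thus $|\hat\nu_\xi(u)|\le C\min(1,|u|^{d+1})$, and
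$$b_{s,d}=\int_0^1\beta(\nu_\xi)\,d\xi$$
is positive and finite.

Split $T_mh=R+H$ as before. Property 1 gives
$$\|R+H\|^2\ge\|R\|^2-\frac{\langle R,H\rangle^2}{\|H\|^2}=c\int\beta_\varepsilon(\nu_\xi,\psi')\,d\mu-o_P(1),$$
where the fraction is read as zero if $H=0$. As $\varepsilon\downarrow0$, the integrand tends to $|\psi'|^{2s}\beta(\nu_\xi)$, uniformly in $\theta$ and $m$. Summing over the cells shows that the integral of this limit tends to $b_{s,d}\,\mathbb E|\psi'(W)|^{2s}$. This proves the inequality.

If $\psi$ is smooth, Taylor's theorem gives $T_m(g_0\circ\psi)=o(1)$ and
$$|T_m(e^{i\omega\psi})|\le Cm^{s-d-1}(1+|\omega|)^{d+1}.$$
Hence $\mathbb E\|H\|^2\le C\varepsilon^{2(d+1-s)}+o(1)$, and equality follows on letting $\varepsilon\downarrow0$. ∎

### 5.2 Thinning

The *thinned criterion* has three steps. The ranges of the two candidates are taken as known.

1. From the first half of the sample, compute a histogram estimate $\hat p$ of the density of $X$, with $\lfloor n^{1/3}\rfloor$ equal bins.
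2. Keep each point of the second half independently with probability $(\min\hat p)/\hat p(x_i)$. If a bin is empty, keep all points.
3. Apply the complexity criterion with equal cells to the points that were kept.

The procedure aims to make $X$ uniform. The proof below shows that this works whether or not $X$ is the direct cause.

**Theorem 8** *Let $Y=f(X)$, where $f$ is a fixed $C^1$ function on $[-1,1]$ that is not affine and whose derivative does not vanish. Let $Z=g(U)+E$, where the direct cause $U$ is either $X$ or $Y$. Let $g$ be a random mechanism of positive roughness and smoothness $s\in(1,d+1)$. For every continuous positive density of $X$, the thinned criterion selects $U$ with probability tending to one.*

**Proof** Rescale $Y$ to have range $[-1,1]$. This preserves the model class and the form of Definition 1. Let $W$ be the other candidate. Then $U=\psi(W)$ for a non-affine $C^1$ diffeomorphism $\psi$ of $[-1,1]$.

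The histogram converges uniformly to $p$ in probability, and the number of kept points tends to infinity in probability. Given the histogram and that number, the kept inputs are independent, with density proportional to $p/\hat p$. They are also independent of $g$ and the noise. By the last clause of Property 4, applied along almost surely convergent subsequences, we may calculate as if $X$ were uniform. From now on $n$ denotes the number of kept points.

Put $J=\mathbb E|\psi'(W)|^{2s}$. If $W=X$, then $W$ has density $1/2$. If $U=X$, then $W$ has density $|\psi'|/2$. So
$$J=\frac12\int_{-1}^1|\psi'|^{2s}\qquad\text{or}\qquad J=\frac12\int_{-1}^1|\psi'|^{2s+1}.$$
Now $\frac12\int_{-1}^1|\psi'|=1$, and $|\psi'|$ is not constant. Jensen's inequality gives $J>1$ in both cases.

Put $A=c\,b_{s,d}$. Apply Property 7 to $U$ with the identity map, and to $W$ with $\psi$. Property 4 then yields
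$$D_n(U)=(1+o_P(1))\,\Phi_n(A),\qquad D_n(W)\ge(1-o_P(1))\,\Phi_n(JA).$$
Let $m$ be the minimizer in $\Phi_n(JA)$. It has order $m_n$, and
$$\Phi_n(JA)-\Phi_n(A)\ge(J-1)\,nAm^{-2s}.$$
The right side is at least a fixed positive multiple of $\Phi_n(JA)$. Hence $D_n(W)>D_n(U)$ with probability tending to one. ∎

Neither change suffices alone. Thinning does not rescue polynomials, since $X$ is already uniform in Theorem 6(a). Without thinning, for a smooth diffeomorphism $f$ of $[-1,1]$, Property 7 shows that equal cells compare $\mathbb E|f'(X)|^{2s}$ with 1. They then fail when $X$ concentrates where $|f'|<1$. Non-linearity cannot be dropped either: for affine $f$ the two code lengths coincide, in line with the remark on linearity in [1].

## 6 Conclusions

For polynomial regression of unrestricted degree and mechanisms satisfying Assumption 1, the choice between two equivalent edges is governed by the two averages in Eq. 5. Independence removes cancellation at leading order, yet the accuracy of the criterion can tend to zero. The better-than-random performance reported in [1] therefore does not extend to a guarantee for wide families of curves. For non-linear $C^1$ diffeomorphisms $f$, equal cells of sufficient degree together with thinning bring the accuracy to one.

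These results concern regression code lengths, and make no claim about Kolmogorov complexity itself. Smoothness $s\le1$ and equivalences between sets of several variables are not covered.
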